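# Zig-Zag Numberlink Across an Empty Rectangle: NP-Completeness with Endpoints in Three Rows, and a Polynomial-Time Algorithm for Top-to-Bottom Instances with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zig-Zag Numberlink asks for disjoint paths that join given pairs of cells and cover a rectangular grid. For two pairs on a large rectangle, Zzyzek showed that a finite catalogue of patterns decides solvability. We let the number of pairs grow while the interior of the rectangle stays empty. We prove that the problem is NP-complete when all endpoints lie in the first two rows and the last row. In the hard instances, every pair either runs from the first row to the last or consists of two adjacent cells of the second row. Without pairs of the second kind the problem is decidable in polynomial time, provided that the instance has a margin of straight pairs at least half as wide as its height, rounded down. The hard instances have such a margin too. The algorithm is a linear program over hives, and every Littlewood–Richardson coefficient is the number of solutions of an instance that it covers.

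## AI disclosure

This paper was written by Claude, an AI model. The proofs use no computation and have not been machine-checked.

## 1 Introduction

An instance of Zig-Zag Numberlink is an $R\times C$ grid with some disjoint pairs of cells. A solution joins each pair by a path so that every cell lies on exactly one path. Itai, Papadimitriou and Szwarcfiter [7] solved the case of one pair, and Zzyzek [17] solved two pairs. Adcock et al. [1] proved the general problem NP-complete. Their reduction builds walls and crossovers out of endpoints spread over the whole board.

With two pairs, empty space is harmless. Once both sides are at least 11, the obstructions are parity, the order of the endpoints on the border, and patterns of bounded size [17]. This suggests that the general problem is hard only because endpoints clutter the board. We show that it is hard on a board with an empty interior, and we determine what the empty part computes.

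In a *river instance*, every pair has a *source* in row $1$ and a *sink* in row $R$, where $R\ge2$. The instance has a *margin* if each of its last $\lfloor R/2\rfloor$ columns contains both a source and a sink. A *stone* is an additional pair of the form $(2,x),(2,x+1)$.

**Theorem 1 (Main theorem).** *Let the number of pairs be part of the input.*

*(a) Zig-Zag Numberlink is NP-complete for river instances with a margin and with stones. In particular, it is NP-complete when all endpoints lie in rows $1$, $2$ and $R$.*

*(b) For river instances with a margin and no stones, solvability is decidable in time polynomial in $R$ and $C$.*

*(c) For all partitions with $|\lambda|=|\mu|+|\nu|$, there is a river instance with a margin, of size polynomial in $|\lambda|$, whose number of solutions is the Littlewood–Richardson coefficient $c^\lambda_{\mu\nu}$.*

By (a), unless $\mathrm{NP}=\mathrm{coNP}$, no family of efficiently verifiable obstructions characterizes solvability, even when every endpoint is on the border or next to it. The coefficient in (c) is positive exactly when $\mu,\nu,\lambda$ are the spectra of two Hermitian matrices and their sum [10, 11]. So the obstructions in the tractable case already include Horn's inequalities.

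**Contributions.**
- A characterization of solvable river instances with a margin, for any number of pairs (Section 5).
- A polynomial-time test for it (Sections 6 and 7).
- A hardness proof in which all wires cross in empty space (Section 8).

## 2 Definitions

Cells are $(t,x)$, with row $1\le t\le R$ and column $x$ in an interval of $C$ integers. We read $t$ as time and add auxiliary rows $0$ and $R+1$. A cell is *black* if $t+x$ is even and *white* otherwise. We assume that sources and sinks are paired in left-to-right order, as planarity requires.

**Steps.** From $(t,x)$, a *right step* leads to $(t+1,x+1)$, a *left step* to $(t+1,x-1)$, and a *pause* to $(t+2,x)$. All three preserve the shade. Put
$$u=(t+x)/2,\qquad v=(t-x)/2 .$$
A right step adds $1$ to $u$, a left step adds $1$ to $v$, and a pause adds $1$ to both.

**Systems.** A *start* is a cell $(0,x)$ such that $(1,x)$ is not a source. An *end* is a cell $(R,x)$ that is not a sink. A *particle* takes steps from a start to an end within the columns of the rectangle. It *visits* the cells at which its steps begin and finish, and its *curve* is the polygonal line through them. A *system* is a set of particles that uses all starts and ends, visits no cell twice, and satisfies two rules.

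- **(S1)** The midpoint of every pause is visited by another particle, the *partner*. We say that the first particle *pauses for* its partner.
- **(S2)** No left step crosses a right step.

The system is *clean* if every partner enters and leaves the midpoint by two right steps or by two left steps.

Two facts follow by comparing shades. Curves of one shade are disjoint, so the starts and ends of each shade are matched in order. Curves of different shades can first meet only at the midpoint of a pause, or where a left step crosses a right step.

**Budgets.** A step is *costly* if it is a pause, a left step of a black particle, or a right step of a white particle. The number of costly steps of a particle is its *budget*. It equals the increase of $v$ for a black particle and of $u$ for a white one, so the instance determines it.

## 3 Related work

**Path covers of grids.** Besides [1, 7, 17], Keshavarz-Kohjerdi [9] treated two pairs with all endpoints on the border. Without the covering requirement, river instances are the classical river routing problem, which a greedy algorithm solves [12]. We know of no earlier complexity result for the covering problem with unboundedly many pairs confined to the neighbourhood of the border.

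**Fully packed loops.** Our systems are the *path tangles* of Fischer and Nadeau [5], transferred from a triangle to a rectangle. Those authors count crossings against horizontal steps, as we count them against pauses, and they treat the cases where the excess is $0$ or $1$. Nadeau [16] proved that excess $0$ gives Littlewood–Richardson coefficients, and Theorem 1(c) is the analogue of his theorem. Part (b) allows any excess and any interleaving of the shades. Part (a) uses a weighted version of the count.

**Hives.** Knutson and Tao [11] proved that a real hive with integer boundary can be replaced by an integer one (see also [2, 14]). Positivity of $c^\lambda_{\mu\nu}$ is therefore decidable in polynomial time [3, 4]. Karzanov [8] showed that integer triangles can be preserved too, and the preprint [18] proves a generalized saturation theorem. Our rounding lemma belongs to this line of work, and we claim no priority for it. Its proof combines the cycle deformation of [2, 11] with discrete conjugacy [15].

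## 4 Overview of the approach

1. *Particles.* The vertical edges that a solution does not traverse downward trace out black and white particles. Two particles can pass each other only if one of them pauses.
2. *Schedules* (Theorem A). Without stones, a solution amounts to deciding who pays for each crossing, subject to the budgets and to particles of one shade not colliding.
3. *Hives* (Theorem B). After unused budget is pushed out, a change of variables makes this a linear program whose solutions can be rounded.
4. *Stones.* Above a stone, either two black particles or two white particles lose one unit of budget. These coupled choices encode a numerical matching problem.

## 5 The characterization

**Lemma 2.** *(i) A solution of a river instance with stones gives a system, except that (S2) may fail for the two steps from $(1,x),(1,x+1)$ onto a stone $(2,x),(2,x+1)$ whose path is a single edge.*

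*(ii) A clean system gives a solution of a river instance. The same holds with stones, if (S2) fails in this way at every stone and nowhere else.*

*Proof.* (i) Direct each source-to-sink path and extend it to rows $0$ and $R+1$. Direct the path of each stone either way, and close it into a cycle by an arc between its endpoints. Every cell of the rectangle now has one predecessor and one successor.

Call a cell of rows $0,\dots,R$ visited if it has no arc to the cell below it. From a visited cell $c$ above row $R$, step to the predecessor of the cell below $c$. This is a left step, a right step or a pause, and it lands on a visited cell. Each visited cell of the rectangle is reached exactly once, from the cell above its successor. So the steps form particles. A failure of (S1) gives two opposite vertical arcs, which is impossible. A failure of (S2) gives two opposite horizontal arcs, which occur only at a stone whose path is a single edge.

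(ii) Reverse the construction. Each cell of the rectangle gets one predecessor and one successor, and the only cycles of length $2$ are the stones. A longer cycle would contain an upward arc in its leftmost or its rightmost column. But upward arcs come from pauses, and by cleanness each lies between two horizontal arcs of the same direction. So there is no longer cycle. The remaining arcs form disjoint paths from sources to sinks, and planarity pairs them in order. ∎

**Blocks.** Consider a river instance without stones. It passes the *parity test* if it has equally many black starts and black ends. Each start is then matched with an end. List the particles by start column and by end column, and cut both lists wherever their initial segments contain the same particles. The pieces are the *blocks*.

Take a block with more than one particle. The difference between the numbers of black particles in initial segments of its two lists changes by at most $1$ at a time and vanishes only at the extremes. So it has constant sign. Translating by one column exchanges the shades, so we may assume that black particles come earlier at time $0$.

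Number the black particles $1,\dots,p$ from the right and the white particles $1,\dots,q$ from the left. Let $l_i$ and $r_i$ count the white particles to the left of black $i$ at times $0$ and $R$. Both are nonincreasing in $i$. The entry $(i,j)$ is

- *early* if $j\le l_i$,
- *active* if $l_i<j\le r_i$,
- *late* if $j>r_i$.

Active entries are the pairs that must cross. In column $j$ they are those with $\alpha_j<i\le\beta_j$, where $\alpha_j=\#\{i:l_i\ge j\}$ and $\beta_j=\#\{i:r_i\ge j\}$. Every row and column has an active entry, since a particle that crosses nobody forms its own block.

Let $V_i^0,V_i^1$ be the values of $v-i$ at the start and end of black $i$. Let $U_j^0,U_j^1$ be the values of $u-j-\frac12$ at the start and end of white $j$. These four integer sequences are nondecreasing.

**Schedules.** A *schedule* consists of integer arrays $V(i,j)$, for $1\le i\le p$ and $0\le j\le q$, and $U(i,j)$, for $0\le i\le p$ and $1\le j\le q$. Both must be nondecreasing in each index, with
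$$V_i^0\le V(i,j)\le V_i^1,\qquad U_j^0\le U(i,j)\le U_j^1 .$$
In addition, the increments
$$a(i,j)=V(i,j)-V(i,j-1),\qquad b(i,j)=U(i,j)-U(i-1,j)$$
must satisfy $a+b\ge1$ at every active entry. Informally, $a$ is what black $i$ pays at white $j$, and $b$ is what white $j$ pays at black $i$.

**Theorem 3 (Theorem A).** *A river instance with a margin is solvable if and only if it passes the parity test, each one-particle block has its start and end at most $R$ columns apart, and every other block has a schedule. These conditions are necessary even without a margin.*

## 6 The algorithm

### 6.1 Trimming

Fix a block with $V_i^0\le V_i^1$ for all $i$, and put
$$\bar V_i=\max_{h\le i}\min\bigl(V_h^1,\;V_h^0+r_h-l_h\bigr),\qquad \bar r_i=\max\bigl(r_i,\;l_i+\bar V_i-V_i^0\bigr).$$
Then $\bar V$ is nondecreasing and $V^0\le\bar V\le V^1$. The sequence $\bar r$ is nonincreasing. Indeed, if $\bar r_i>r_i$, then $i>1$ and $\bar V_i=\bar V_{i-1}$, so $\bar r_i\le l_{i-1}+\bar V_{i-1}-V_{i-1}^0\le\bar r_{i-1}$. *Trimming* replaces $V^1$ by $\bar V$ and $r$ by $\bar r$, and recomputes $\beta$.

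### 6.2 The linear program

A *hive* is a real function $G$ on the lattice points of $[0,m]\times[0,q]$ that satisfies the following inequalities wherever they are defined:
$$\begin{aligned}
G(s-1,j-1)+G(s,j)&\le G(s-1,j)+G(s,j-1), &&\text{(H1)}\\
G(s,j-1)+G(s,j)&\le G(s-1,j-1)+G(s+1,j), &&\text{(H2)}\\
G(s-1,j)+G(s,j)&\le G(s-1,j-1)+G(s,j+1). &&\text{(H3)}
\end{aligned}$$
Equivalently, $G$ is convex when interpolated on the triangulation with edge directions $(1,0),(0,1),(1,1)$. Write $\xi(s,j)=G(s,j)-G(s-1,j)$.

Take a trimmed block. Add a constant to all $V_i^0,V_i^1$ so that they lie in $[0,m]$, with $1\le m=O(R+C)$. Put $s_j^-=V^0_{\alpha_j}$ and $s_j^+=V^1_{\beta_j+1}$, where $V_0^0=0$ and $V^1_{p+1}=m$. The program asks for a hive such that, for all $s$ and $j$,
$$\begin{aligned}
&\xi(s,0)=\#\{i:V_i^0<s\},\qquad \xi(s,q)=\#\{i:V_i^1<s\}, &&\text{(L1)}\\
&\alpha_j(1+s_j^--s)-G(s_j^-,j-1)+G(s,j)\ge U_j^0, &&\text{(L2)}\\
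&\beta_j(1+s-s_j^+)-G(s,j-1)+G(s_j^+,j)\le U_j^1. &&\text{(L3)}
\end{aligned}$$

**Theorem 4 (Theorem B).** *A block with $V^0\le V^1$ has a schedule if and only if this program has a real solution.*

### 6.3 Pseudocode and complexity

```
Decide(I)                       I is a river instance with a margin
  if the pairs are out of order or the parity test fails, return NO
  for each block
    if it has one particle
      if its start and end are more than R columns apart, return NO
    else if V0[i] > V1[i] for some i, return NO
    else if the program of the trimmed block is infeasible, return NO
  return YES
```

The programs have $O((R+C)C)$ variables and constraints in total, with polynomially bounded integer coefficients. So Theorems A and B give Theorem 1(b).

### 6.4 A worked example

Let $R=7$, with starts in columns $-4,-2,3,5$ and ends in columns $-2,0,1,3$. There is one block, with $p=q=2$ and all entries active. Here $V^0=U^0=(0,0)$ and $V^1=U^1=(1,1)$. The four crossings need all four units of budget, so each particle must pay at a different crossing. If black $1$ pays at white $1$, monotonicity makes black $2$ pay there too, and white $2$ would have to pay twice. The case where white $1$ pays at black $1$ is symmetric. So the instance is unsolvable.

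## 7 Proofs of Theorems A and B

### 7.1 From a system to a schedule

**Lemma 5.** *If a system exists, every block with more than one particle has a schedule.*

*Proof.* For active $(i,j)$, let $(u,v)$ be the first meeting point of black $i$ and white $j$. It is the midpoint of a pause of one of them. The first cell that black $i$ visits from that moment on is $Q_{ij}=(\lceil u\rceil,\lceil v\rceil)$. Put $V(i,j)=\lceil v\rceil-i$. Put $V(i,j)=V_i^0$ for $j\le l_i$ and $V(i,j)=V_i^1$ for $j>r_i$.

The first meetings of black $i$ occur in increasing order of $j$. So $V$ is nondecreasing in $j$, and $a(i,j)\ge1$ if black $i$ is the one that pauses.

We show $V(i,j)\le V(i+1,j)$. The bounds give this unless both entries are active. In that case white $j$ meets black $i$ first, so the $u$-coordinate of $Q_{i+1,j}$ is at least that of $Q_{ij}$. Suppose that its $v$-coordinate were at most that of $Q_{ij}$. Then $Q_{i+1,j}$ would lie to the right of $Q_{ij}$ by at least their distance in time. Particles have speed at most $1$, so black $i+1$ would not be strictly left of black $i$, a contradiction.

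The reflection $x\mapsto1-x$ exchanges the shades and gives $U$ in the same way. ∎

### 7.2 Removing slack

A schedule is *exact* if $a+b=1$ at active entries, $V(i,j)=V_i^0$ for $j\le l_i$, and $U(i,j)=U_j^1$ for $i\ge\beta_j$. It is *full* if $V(i,0)=V_i^0$, $V(i,q)=V_i^1$, $a\le1$ at active entries, and $a=0$ elsewhere. The next lemma also applies to trimmed blocks.

**Lemma 6.** *If there is a schedule, there is an exact one. If there is a full schedule, there is one that is full and exact.*

*Proof.* Choose a schedule that minimizes $\sum V-\sum U$, among the full ones in the second case. Then $V(i,0)=V_i^0$ and $U(p,j)=U_j^1$. Call an entry *spare* if it is active with $a+b\ge2$, or inactive with $a+b\ge1$. Minimality has two consequences at a spare entry $(i,j)$.

- **(U)** If $b(i,j)\ge1$, raising $U(i-1,j)$ by one must break monotonicity. So $j<q$ and $U(i-1,j+1)=U(i-1,j)$, whence $b(i,j+1)\ge b(i,j)$.
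- **(V)** If $a(i,j)\ge1$, lowering $V(i,j)$ by one must break monotonicity. So $i>1$ and $V(i-1,j)=V(i,j)$, whence $a(i-1,j)\ge a(i,j)$.

In the full case we use (V) only when $(i,j+1)$ is active with $a(i,j+1)=0$, so that the change preserves fullness.

Iterating (U) gives $b=0$ at late entries. At early entries $a=0$, by iterating (V) or by fullness. It remains to exclude a spare active entry $(i,j)$. Take one with $j-i$ largest.

If $b(i,j)\ge1$, then by (U) the entry $(i,j+1)$ is active, and it is not spare. So $b(i,j)=1$ and $a(i,j+1)=0$, and hence $a(i,j)\ge1$. If $a(i,j)\ge1$, then (V) shows likewise that $(i-1,j)$ is active, $a(i,j)=1$ and $b(i-1,j)=0$, and hence $b(i,j)\ge1$. Thus both sets of conclusions hold. In the full case we begin with the first, which applies because $a\le1$.

The entry $(i-1,j+1)$ is active because $(i-1,j)$ and $(i,j+1)$ are. However,
$$V(i-1,j+1)\le V(i,j+1)=V(i,j)=V(i-1,j),$$
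$$U(i-2,j+1)\ge U(i-2,j)=U(i-1,j)=U(i-1,j+1).$$
So $a=b=0$ there, a contradiction. ∎

### 7.3 From an exact schedule to a system

**Lemma 7.** *If the side walls are ignored, an exact schedule gives a clean system for its block. Let $x_0$ and $x_1$ be the leftmost start and end columns of the block. At each integer time $t$, all its curves satisfy $x\ge\min(x_0+t,\;x_1+R-t)$.*

*Proof.* In $(u,v)$-coordinates put $X_{ij}=(U(i-1,j)+j,\;V(i,j-1)+i)$ for active $(i,j)$. Let $X'_{ij}=X_{ij}+(\frac12,-\frac12)$ be the cell to its right.

- Black $i$ steps right, except that it pauses from each $X_{ij}$ with $a(i,j)=1$. When $u$ reaches its final value, it steps left to its end.
- White $j$ steps right until $u=U(\alpha_j,j)+j+\frac12$. Then it steps left to its end, except that it pauses from each $X'_{ij}$ with $b(i,j)=1$.

For active $(i,j)$, black $i$ starts left of white $j$ and ends right of it. So the range of $u$ on black $i$ contains $[U_j^0+j,\;U_j^1+j+1]$. The range of $v$ on white $j$ contains $[V_i^0+i-\frac12,\;V_i^1+i+\frac12]$. With exactness, this shows that the particles reach their ends and visit $X_{ij}$ and $X'_{ij}$, and that the two time units after these visits precede the left steps of black $i$.

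*Cleanness.* Suppose that $b(i,j)=1$. Black $i$ steps right from $X_{ij}$ to the midpoint of the white pause. If this cell is $X_{i,j+1}$, then $U(i-1,j+1)=U(i-1,j)$, which forces $b(i,j+1)=1$. So black $i$ always steps right again. The case $a(i,j)=1$ is the mirror image.

*Equal shades.* Fix an integer $u$ reached by both black $i$ and black $i+1$, and let $J=\#\{j:U(i,j)+j<u\}$. For $j>r_{i+1}$ we have $U(i,j)=U_j^1$, and black $i+1$ ends left of white $j$, so $u\le U_j^1+j$. Hence $J\le r_{i+1}$, and black $i+1$ arrives at $u$ with $v=V(i+1,J)+i+1$. Black $i$ arrives with $v\le V(i,J)+i$, which is smaller. Its own left steps occur beyond the range of $u$ on black $i+1$. So consecutive black curves, and hence all black curves, are disjoint. Reversing time exchanges the two descriptions above and preserves exactness. This gives the same for white curves.

*Different shades.* For an active pair, consider the column of black $i$ minus that of white $j$. It starts negative and cannot increase during the right steps of white $j$. It ends positive and cannot increase during the left steps of black $i$. In between it is nondecreasing, and it goes from $-1$ to $1$ in the two time units after $X_{ij}$. So the curves meet only at the midpoint of that pause.

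For a late pair we have $i>\beta_j$. Until white $j$ meets black $\beta_j$, it is strictly right of black $i$. Afterwards it has $u>U_j^1+j$, which black $i$ never has. So the curves are disjoint. Early pairs follow by reversing time. This proves (S2).

*The bound.* Up to the time of $X_{p,1}$, the leftmost particle is black $p$, on the line $x=x_0+t$. From two time units later it is white $1$, on the line $x=x_1+R-t$. At the time in between, both are at the midpoint of the pause, which lies on the line of the partner. ∎

*Proof of Theorem A.* Necessity follows from Lemmas 2 and 5. Conversely, realize each larger block by Lemmas 6 and 7. Let each one-particle block step right and then left, which meets the same lower bound.

Any particle from column $x_0'$ to column $x_1'$ satisfies $x\le\min(x_0'+t,\;x_1'+R-t)$. So each block stays strictly left of the next. The lower bound keeps all particles inside the left wall. The upper bound is at most $\max(x_0',x_1')+R/2$, so the margin keeps them inside the right wall. Lemma 2 gives a solution. ∎

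### 7.4 Proof of Theorem B

**Lemma 8.** *A schedule of the trimmed block is a schedule of the block. If the block has a schedule, the trimmed block has a full one.*

*Proof.* Trimming only adds constraints. For the second claim, take a schedule $(V,U)$. Let $\chi(i,j)=1$ if $(i,j)$ is active with $a(i,j)\ge1$, and $\chi(i,j)=0$ otherwise. Define
$$L(i,0)=V_i^0,\qquad L(i,j)=\max\bigl(L(i-1,j),\;L(i,j-1)+\chi(i,j)\bigr),$$
omitting the first term when $i=1$. By induction, $L\le V$, the increments of $L$ in $j$ lie between $\chi$ and $1$, and $L(i,j)=V_i^0$ for $j\le l_i$. Hence also $L(i,q)=\max(L(i-1,q),L(i,r_i))\le\bar V_i$. Put
$$V'(i,j)=\max\bigl(L(i,j),\;\bar V_i-(\bar r_i-j)^+\bigr).$$
This array is nondecreasing in both indices. It equals $V_i^0$ for $j\le l_i$ and $\bar V_i$ for $j\ge\bar r_i$. In between, its increments lie between $\chi$ and $1$. If $\bar r_i>r_i$ they all equal $1$, because then $\bar V_i-V_i^0=\bar r_i-l_i$. So $(V',U)$ is a full schedule. ∎

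A *contact* of a hive $G$ is a pair $(\pi,z)$ in which $\pi\in\mathbb Z^2$ and the lattice point $z$ maximizes $\langle\pi,z\rangle-G(z)$. The next lemma is proved in Appendix A.

**Lemma 9 (Rounding).** *Any finite set of contacts of a hive consists of contacts of a single integer-valued hive.*

From now on the block is trimmed. For a hive $G$ and $0\le i\le p$ define
$$K_j(i)=\max_s\,\bigl(is-G(s,j)\bigr),\qquad Y(i,j)=i+K_{j-1}(i)-K_j(i).$$
Constraints (L2) and (L3) imply
$$Y(\alpha_j,j)\ge U_j^0,\qquad Y(\beta_j,j)\le U_j^1. \tag{1}$$
They are equivalent to (1) if $s_j^-$ attains $K_{j-1}(\alpha_j)$ and $s_j^+$ attains $K_j(\beta_j)$.

*A schedule gives a feasible point.* By Lemmas 8 and 6, take a full and exact schedule. Put
$$G(s,j)=c_j+\sum_i\bigl(s-V(i,j)\bigr)^+ .$$
Then $\xi(s,j)=\#\{i:V(i,j)<s\}$. This gives (L1), and $0\le a\le1$ gives (H1) and (H2). The maximum defining $K_j(i)$ is attained for $V(i,j)\le s\le V(i+1,j)$, where $V(0,j)=0$ and $V(p+1,j)=m$. Therefore
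$$Y(i,j)=c_j-c_{j-1}+\sum_{h\le i}\bigl(1-a(h,j)\bigr).$$
Choose the $c_j$ so that $Y(\alpha_j,j)=U(\alpha_j,j)$. By exactness, $Y=U$ for $\alpha_j\le i\le\beta_j$, so (1) holds. By fullness, $s_j^-=V(\alpha_j,j-1)$ and $s_j^+=V(\beta_j+1,j)$, so (L2) and (L3) follow.

For (H3), consider $Y(i,j+1)-Y(i,j)$. It is nonnegative for $\alpha_j\le i\le\beta_{j+1}$, and this range is nonempty because every row has an active entry. Its increments in $i$ are $a(i,j)-a(i,j+1)$. These are at most $0$ for $i\le\alpha_j$ and at least $0$ for $i>\beta_{j+1}$. So it is nonnegative for all $i$. For $i=\xi(s,j)$, the definition of $G$ gives
$$G(s,j)-G(s-1,j-1)=Y(i,j),\qquad G(s,j+1)-G(s-1,j)=Y(i,j+1),$$
and (H3) follows.

*A feasible point gives a schedule.* For any hive, convexity makes $K_j(i)$ concave in $j$, so $Y$ is nondecreasing in $j$. Let $\eta$ be an integer and $\pi=(i,\eta-i)$. The maximum over $s$ of $\langle\pi,(s,j)\rangle-G(s,j)$ has increments $\eta-Y(i,j)$ in $j$. Hence $Y(i,j)\le\eta$ exactly when $\pi$ has a contact $(s,j')$ with $j'\ge j$. Likewise, $Y(i,j)\ge\eta$ exactly when it has one with $j'<j$.

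So finitely many contacts certify (1). Contacts with $\pi=(\xi(s,0),-N)$ and $\pi=(\xi(s,q),N)$, for large $N$, certify (L1). By Lemma 9, some integer hive satisfies (L1) and (1). For this hive put
$$V(i,j)=K_j(i)-K_j(i-1)=\#\{s:\xi(s,j)<i\}.$$
This is nondecreasing in $i$. By (H1) and (H2) we have $0\le a\le1$, and by (L1) each row runs from $V_i^0$ to $V_i^1$. Also $Y(i,j)-Y(i-1,j)=1-a(i,j)\ge0$. Let $U(i,j)$ be the point of $[U_j^0,U_j^1]$ nearest to $Y(i,j)$. It is nondecreasing in both indices, and by (1) it equals $Y(i,j)$ for $\alpha_j\le i\le\beta_j$. So $(V,U)$ is a schedule. ∎

## 8 Proof of NP-completeness

Membership in NP is clear. We reduce from Numerical Matching with Target Sums, which is NP-complete [6, problem SP17]. The input is three lists $(e_h),(f_h),(g_h)$ of $n$ positive integers with $\sum e_h+\sum f_h=\sum g_h$. The question is whether the first two lists can be matched so that the sums form the third. We may assume that every $g_h$ is a sum of some $e_{h'}$ and $f_{h''}$.

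### 8.1 The construction

**Gadgets.** A *gadget* at an odd column $x$ has a stone $(2,x),(2,x+1)$ and four particles $B_2,W_1,B_1,W_2$, starting in columns $x-1,x,x+1,x+2$. The $B$'s are black and the $W$'s are white. Use one gadget for each of the $n^2$ choices of an entry $e$ of the first list and an entry $f$ of the second. Let $M$ exceed twice every entry, and give the particles the weights
$$\omega(B_2)=2f,\quad \omega(W_2)=M+e+f,\quad \omega(W_1)=2M+e+f,\quad \omega(B_1)=3M+2e.$$
The four kinds of weight lie in disjoint ranges, and
$$\sigma:=\omega(B_1)+\omega(B_2)=\omega(W_1)+\omega(W_2).$$

**Counters.** For each weight that occurs, add one *counter* $Q$, a particle of that weight and of the opposite shade. Let $n_Q$ be the number of gadgets in which its weight occurs. The weight determines a value of $e$, $f$ or $e+f$. Let $d_Q$ be the multiplicity of that value in the first, second or third list, respectively.

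The matching exists if and only if we can select gadgets so that, for every counter $Q$, exactly $d_Q$ of its gadgets are selected. Note that
$$\sum_{Q\text{ white}}\omega(Q)d_Q=3Mn+2\sum e_h+2\sum f_h=\sum_{Q\text{ black}}\omega(Q)d_Q. \tag{2}$$

**Layout.** Let $N$ be the number of particles. Place the black counters, then the gadgets, then the white counters from left to right, about $10N$ columns apart. A black and a white particle *face* each other if they are not in a common gadget and the black one starts further left. Let $h(P)$ count the strictly heavier particles that $P$ faces. Give $P$ the budget $h(P)$ plus the following allowance.

| $B_1$ | $B_2$ | $W_1$ | $W_2$ | black counter | white counter |
|---|---|---|---|---|---|
| $1$ | $2$ | $1$ | $1$ | $d_Q$ | $n_Q-d_Q$ |

A particle with start column $x$ and budget $c$ is given the end column $x+R-2c$ if it is black, and $x-R+2c$ if it is white. Budgets are at most $2N$, and $h(B_2)\ge h(B_1)$ and $h(W_2)\ge h(W_1)$. So the ends of each shade are in the same order as the starts.

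Choose $R=O(N^2)$ so large that all white ends lie left of all black ends. Let the rectangle extend $R$ columns beyond all starts and ends. The remaining columns of rows $1$ and $R$ hold the sources and sinks. This is a river instance of polynomial size, with a margin and with stones.

### 8.2 A solution gives a matching

Let a costly step cost the weight of its particle. Call it *external* if it is a pause for a partner that the particle faces, and *internal* otherwise.

**Lemma 10.** *In Lemma 2(i), the stones can be directed so that the internal steps of each gadget cost at least $\sigma+\omega(B_2)$. At equality, the numbers of internal steps of $(B_1,B_2,W_1,W_2)$ are $(0,1,1,1)$ or $(1,2,0,0)$.*

*Proof.* Consider the edges $(1,x-1)(1,x)$ and $(1,x+1)(1,x+2)$.

Suppose that both are used. Then $(1,x)$ and $(1,x+1)$ are joined to each other, or both are joined to the stone. In either case the two edges have the same direction.

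- If they point left, then $B_2$ and $B_1$ begin with right steps. By (S2), the first steps of $W_1$ and $W_2$ are costly.
- If they point right, then $W_1$ and $W_2$ begin with left steps, and the first steps of $B_1$ and $B_2$ are costly.

These steps are internal and cost $\sigma$. The particles $B_2$ and $W_2$ must also meet. They do not cross onto the stone, because one of them visits neither $(1,x)$ nor $(1,x+1)$. So one pauses for the other. This is not a first step, since they start three columns apart. As $\omega(B_2)<\omega(W_2)$, the bound and its equality cases follow.

Now suppose that the first edge is unused. Then $(1,x)$ is joined to $(2,x)$ and $(1,x+1)$. Direct the stone's path as $(2,x)\to(1,x)\to(1,x+1)$. Then $W_1$ begins with a pause and $B_1$ with a left step. The stone's path is not a single edge, so $B_2$ and $W_2$ again need a pause. The cost is at least
$$\omega(W_1)+\omega(B_1)+\omega(B_2)=\sigma+\omega(W_1)>\sigma+\omega(B_2).$$
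If the second edge is unused, the mirror argument makes $B_1$ pause and $W_1$ step right, at the same cost. ∎

Every facing pair must meet, and it is too far apart to do so on a stone. So it needs an external pause, which costs at least the smaller of its two weights. The weights are equal only for a gadget particle and its counter. Thus the external steps cost at least $\sum_P\omega(P)h(P)+\sum_{\text{gadgets}}2\sigma$. With Lemma 10, the total cost is at least
$$\sum_P\omega(P)h(P)+\sum_{\text{gadgets}}\bigl(3\sigma+\omega(B_2)\bigr). \tag{3}$$

The total cost is also the weighted sum of the budgets. The allowances of a gadget contribute $2\sigma+\omega(B_2)$. By (2), those of the counters contribute $\sum_{Q\text{ white}}\omega(Q)n_Q=\sum_{\text{gadgets}}\sigma$. So the total equals (3), and every estimate is tight. Each facing pair has exactly one pause, made by the lighter particle unless the weights are equal. Every gadget is in an equality case, and there are no other costly steps.

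Select the gadgets of type $(0,1,1,1)$. In a selected gadget, each black particle has one unit of allowance left and each white particle has none. So the black particles pause for their counters, and the counters of the white particles pause for them. In an unselected gadget the reverse holds. Hence a black counter spends its allowance $d_Q$ on its selected gadgets, and a white counter spends $n_Q-d_Q$ on its unselected ones. Every counter has exactly $d_Q$ selected gadgets, so the matching exists.

### 8.3 A matching gives a solution

Select the gadgets of the matching. During the first two time units, black counters step right and white counters step left. The gadget particles take the following columns, relative to $x$, at times $0,1,2$.

| | $B_2$ | $W_1$ | $B_1$ | $W_2$ |
|---|---|---|---|---|
| selected | $-1,0,1$ | $0,1,0$ | $1,2,3$ | pause at $2$ |
| unselected | pause at $-1$ | $0,-1,-2$ | $1,0,1$ | $2,1,0$ |

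On the board, a neighbouring path passes over the stone from the right or from the left. Each pause is clean, and (S2) fails exactly at the stones. At time $2$ each gadget has the order $W_1,B_2,W_2,B_1$.

From time $2$ on, the particles form one block with no late entries. Its active entries are the facing pairs and the pair $B_2,W_2$ of each gadget. Charge each entry to its lighter particle, and break ties as at the end of Section 8.2. Every particle is then charged exactly its remaining budget. Define $V$ and $U$ by adding these charges to the values at time $2$.

Whenever $B_1$ is charged at a white particle, so is the lighter particle $B_2$ behind it. The same holds for $W_1$ and $W_2$. All other consecutive particles of one shade are so far apart that monotonicity is automatic. So $(V,U)$ is an exact schedule. Lemma 7 completes the system inside the rectangle, and Lemma 2(ii) gives a solution. This proves Theorem 1(a). ∎

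## 9 Littlewood–Richardson coefficients

We prove Theorem 1(c). Primes denote conjugate partitions. Let $p\ge1$ bound the numbers of parts of $\lambda,\mu,\nu$, and let $q=\max(\nu_1,1)$. Choose starts and ends with
$$V_i^0=\mu_{p+1-i},\qquad V_i^1=\lambda_{p+1-i},\qquad U_j^0=0,\qquad U_j^1=p-\nu'_j .$$
Take $R$ large enough that all entries are active, and add a margin.

The budgets sum to $pq$, the number of crossings. So every schedule is exact and attains all its bounds. Moreover, the only costly steps of a system are the pauses at first meetings, and its schedule determines where they occur. By Lemmas 2, 5 and 7, solutions correspond bijectively to schedules.

The columns of $V$, read backwards, form a chain of partitions from $\mu$ to $\lambda$ whose $j$-th step adds a vertical strip of size $\nu'_j$. Conjugating gives a semistandard tableau of shape $\lambda'/\mu'$ and content $\nu'$. Monotonicity of $U$ says that, for all $i$ and $j$, the last $i$ of its $p$ columns contain at least as many entries $j$ as $j+1$. This is the Littlewood–Richardson rule for the column reading word [13]. So the number of solutions is $c^{\lambda'}_{\mu'\nu'}=c^\lambda_{\mu\nu}$. ∎

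## 10 Discussion

For river instances with a margin, adjacent pairs in the second row separate a polynomial-time problem from an NP-complete one.

The margin is used only to keep the particles of Lemma 7 inside the rectangle, but Theorem A is false without it. Take three columns, an even number of rows and one pair in the middle column. The conditions hold, yet both particles must step into the same cell. We have not settled the complexity of river instances without a margin, or of instances with endpoints anywhere on the border. By Theorem 1(c), any algorithm for either must decide Horn's problem.

## Appendix A. Rounding a hive

We prove Lemma 9. Let $T$ be the triangulation with edge directions $(1,0),(0,1),(1,1)$, and $T^*$ the one with directions $(1,0),(0,1),(1,-1)$.

**Conjugation.** Let $f$ be convex on a lattice box and affine on the triangles of one of these triangulations. Put $f^*(w)=\max_z(\langle w,z\rangle-f(z))$. We claim that the lattice values of $f^*$ interpolate to a convex function on the other triangulation.

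Across each crease of $f^*$, the gradient jumps by a multiple of an edge vector $n$ of the first triangulation. Let $0,d,d'$ be a triangle of the second. The form $\langle n,\cdot\rangle$ varies by at most $1$ on it, so $\langle n,d\rangle\langle n,d'\rangle\ge0$. By convexity, the derivative of $f^*$ along $d$ is therefore nondecreasing along generic lines of direction $d'$. Integrating gives
$$f^*(w+d)+f^*(w+d')\le f^*(w)+f^*(w+d+d'),$$
which is the claim.

**Giving every point a contact.** Choose a lattice box $\Pi$ containing the vectors $\pi$ of the given contacts. At lattice points put
$$\tilde G(z)=\max_{\pi\in\Pi\cap\mathbb Z^2}\bigl(\langle\pi,z\rangle-G^*(\pi)\bigr).$$
By the claim, applied twice, $\tilde G$ is a hive. Whenever $\pi$ attains this maximum, $(\pi,z)$ is a contact of $\tilde G$. So every lattice point has a contact. Since $\tilde G\le G$, the given contacts attain the maximum too.

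Consider all hives that vanish at $(0,0)$ and have every contact of $\tilde G$ with $\pi\in\Pi$. They form a nonempty polyhedron, which is bounded because every point has a contact. Let $G'$ be a vertex. We show that it is integer-valued.

**Flats.** A *flat* is a maximal polygon on which $G'$ is affine. Call an edge *fractional* if the increment of $G'$ along it is not an integer. If a flat contains three consecutive collinear lattice points, the contact at the middle one makes the increments between them integers.

Take a flat containing a fractional edge. At least two of its three edge directions are fractional. If it contains a unit rhombus with fractional sides, it equals that rhombus, since a further triangle would create two consecutive collinear fractional edges. So the flat is one of the following:

1. a unit rhombus with four fractional sides;
2. a unit triangle with three fractional sides;
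3. a polygon between two consecutive lattice lines of its integral direction, with exactly two fractional boundary edges.

**A deformation.** Form a graph with one node for each flat of type 2 or 3 and one node for the exterior. Give each rhombus two nodes, one for each pair of opposite sides. Each fractional boundary edge of a flat joins the corresponding nodes on its two sides. All nodes except possibly the exterior have degree at least $2$. So if any edge is fractional, the graph has a cycle.

Direct the cycle. Assign increment $1$, from right to left, to every lattice edge that it crosses, and increment $0$ to all other boundary edges of flats. On each flat these are the increments of an affine function. The box is simply connected, so these functions combine into a nonzero function $\delta$ with $\delta(0,0)=0$.

An inequality (H1)–(H3) is tight for $G'$ only inside a flat, where $\delta$ is affine. For $\pi\in\mathbb Z^2$, the maximizers of $\langle\pi,z\rangle-G'(z)$ form a point, a side of a flat with integer increments, or a flat with integer increments. On each of these $\delta$ is constant. So every constraint that is tight for $G'$ stays tight for $G'\pm\varepsilon\delta$, and both lie in the polyhedron for small $\varepsilon>0$. This contradicts the choice of $G'$ as a vertex. Hence no edge is fractional, and $G'$ is integer-valued. ∎
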